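# ORDER BARRIERS FOR PROJECTION-BASED METHODS IN BILINEAR ELLIPTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear elliptic control problem with $N$ control parameters is studied near a nondegenerate interior minimizer. The question is how many full-order solves a reduced-order method needs in order to converge quadratically. The methods considered are deterministic. They solve the linear equation with coefficients from a fixed box and right-hand sides built from the data and earlier solutions, and they see the results through Galerkin matrices. Memory, reduced-order work and polynomially many adjoint solves are free. The supremum of the worst-case R-orders per state solve is shown to equal $1+\sqrt2$ for $N=1$ and to be smaller than $2$ for every $N\ge2$. The number of state solves needed to double the number of correct digits is $N\ln 2/W(2N)+O(1/\ln N)$, where $W$ is Lambert's function. The lower bounds hold for an equation on the unit square with step functions as control shapes, in which only the source term varies.

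*Key words and phrases.* Optimal control, inexact SQP method, proper orthogonal decomposition, order of convergence, lower bounds, bilinear elliptic equation.

## 1. Introduction

Identifying or controlling a reaction coefficient leads to problems of the form

$$\min J(y,u)\quad\text{s.t.}\quad-\nabla\cdot(\kappa\nabla y)+\sum_{i=1}^Nu_ib_i\,y=f,\tag{1.1}$$

with a tracking functional $J$ and given shape functions $b_i$. Sequential quadratic programming (SQP) converges quadratically for such problems; see [6] for recent theory. Its linear-quadratic subproblems are expensive, and so they are often replaced by reduced-order models.

Kahlbacher and Volkwein [8] discretize each subproblem by proper orthogonal decomposition (POD). They control the error by the a-posteriori estimator of [14] and raise the POD rank until the quadratic rate is retained. One evaluation of the estimator takes one full-order state solve and one full-order adjoint solve, whatever $N$ is. Their convergence theorem does not count the solves spent on snapshots. Could a better use of the reduced model give quadratic convergence with only this one pair of solves per step, after a finite offline phase?

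Within the class of methods described in Section 2.2, the answer is yes for $N=1$ and no for every $N\ge2$. Let $\rho_N$ be the best worst-case R-order per state solve in this class, near nondegenerate interior minimizers. We prove

$$\rho_1=1+\sqrt2,\qquad\rho_N<2\ \ (N\ge2),\qquad\frac{\ln2}{\ln\rho_N}=\frac{N\ln2}{W(2N)}+O\Big(\frac1{\ln N}\Big).\tag{1.2}$$

The last quantity is the number of state solves per quadratically convergent step. It grows like $N/\log_2N$.

Adaptive reduced models for optimization are analyzed in [2, 10, 15], for example. These works concern particular algorithms. Kolmogorov widths [1] measure approximation over a whole parameter set, so they do not limit a method that adapts its basis to one minimizer. Closest to our positive result are the subspace methods of eigenvalue optimization. In [9] superlinear convergence is proved with one sample per step for one parameter, and with additional samples for several parameters. Kressner, Lu and Vandereycken [11] obtain the order $1+\sqrt2$ for one parameter. Section 3 combines their Hermite interpolation mechanism with points in general position, as used for secant methods [13].

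The main contribution is the lower bound. Order barriers with unlimited memory go back to Brent, Winograd and Wolfe [5], who treat scalar equations; efficient methods for systems are compared in [4]. There a method evaluates an unknown function or its derivatives at points. Arguments of that kind do not apply directly here, for two reasons. A reduced-order method learns the inner products of all pairs of computed functions, including solutions of linearized and adjoint equations. Moreover, every perturbation of the cost has to come from an equation of the form (1.1). We describe the available information by series in noncommuting variables and find perturbations that it cannot detect. We then realize these perturbations by changing $f$ alone. The overall scheme is a resisting oracle [5, 12]. We know of no earlier order barrier for this class of methods.

Section 2 introduces the problem, the class of methods and the main theorem. Section 3 presents a method with one state and one adjoint solve per step. The example is built in Section 4, and the barrier is derived in Section 5. The longer auxiliary proofs are collected in the Appendix.

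## 2. The control problem and the main result

In this section we fix the setting and state what is counted.

**2.1. The optimal control problem.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $(\cdot,\cdot)$ be the inner product of $L^2(\Omega)$, and put $V=H^1(\Omega)$. The coefficient $\kappa\in L^\infty(\Omega)$ has a positive lower bound, $\eta>0$, and $b_1,\dots,b_N\in L^2(\Omega)$ are linearly independent. Let $\mathcal D\subset\mathbb R^N$ be a compact box such that $\sum u_ib_i\ge0$ for $u\in\mathcal D$. Set

$$a(v,\varphi)=\int_\Omega\kappa\nabla v\cdot\nabla\varphi\,dx+\eta\int_\Gamma v\varphi\,ds,\qquad a_u(v,\varphi)=a(v,\varphi)+\sum_{i=1}^Nu_i\int_\Omega b_iv\varphi\,dx.$$

We use $a$ as the inner product of $V$. For $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$ the state $y(u)\in V$ solves

$$a_u(y(u),\varphi)=F(\varphi):=(f,\varphi)+\int_\Gamma g\varphi\,ds\quad\text{for all }\varphi\in V.$$

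Let $P_0$ be multiplication by the indicator of an observation set $\Omega_0$. Let $y_d=P_0y_d\in L^2(\Omega)$ and $\sigma>0$. The reduced cost is

$$\hat J(u)=\frac12\|P_0y(u)-y_d\|_{L^2(\Omega)}^2+\frac\sigma2\Big\|\sum_{i=1}^Nu_ib_i\Big\|_{L^2(\Omega)}^2.$$

The adjoint state $p(u)$ solves $a_u(p(u),\varphi)=(y_d-P_0y(u),\varphi)$ for all $\varphi\in V$.

A *reference problem* is such a problem together with a point $u^\circ\in\operatorname{int}\mathcal D$ at which $\nabla\hat J$ vanishes and $\nabla^2\hat J$ is positive definite. If the data $(f,g,y_d)$ are $L^2$-close to the reference data, the implicit function theorem gives a local minimizer $u^*$ near $u^\circ$.

**2.2. Projection-based methods.** A method that knows the data and has unlimited arithmetic needs no solver, so access to the data has to be specified.

**Definition 2.1.** A *projection-based method* generates $w_1,w_2,\ldots\in V$ as follows. To obtain $w_j$ it chooses $c\in\mathcal D$ and a linear combination $r\in V'$ of

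$$F,\quad y_d,\quad w_l,\quad P_0w_l,\quad b_iw_l\qquad(l<j,\ 1\le i\le N).$$

Then $a_c(w_j,\cdot)=r$ is solved, and the following numbers are reported for all $l\le j$ and all $i$:

$$F(w_j),\quad(y_d,w_j),\quad a(w_j,w_l),\quad(w_j,w_l),\quad(P_0w_j,w_l),\quad\int_\Omega b_iw_jw_l\,dx.\tag{2.1}$$

A solve may be declared an *adjoint solve* if $r$ involves only $y_d$, the functions $P_0w_l$, and those $w_l$, $b_iw_l$ that come from earlier adjoint solves. All other solves are *state solves*. The total number of solves before the $(n+1)$st state solve is bounded by a polynomial in $n$ that depends only on the method.

When it requests the $(n+1)$st state solve, the method returns an approximation $u^n\in\mathbb R^N$. All its choices are arbitrary deterministic functions of the numbers reported so far.

**Remark 2.2.** The local iteration of [8, Algorithm 3], started from the state and adjoint of an initial control, consists of such operations.

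1) Snapshots and the linearized equation [8, (3.12)] are state solves. Equation [8, (3.11)] is an adjoint solve.
2) The numbers (2.1) determine POD bases in $(V,a)$ or $L^2(\Omega)$, and they determine the reduced optimality system.
3) They determine the error estimator once its perturbation function is projected onto $\operatorname{span}\{b_i\}$. This projection leaves [8, (3.10)] unchanged and does not increase the norm.
4) The dual norm of a state or adjoint residual takes one more solve.

Basis enrichment, sensitivity snapshots and quasi-Newton updates are covered as well. ◊

**2.3. The best order.** Call $q>1$ *attainable* if every reference problem with $N$ parameters admits a neighborhood of its data and a projection-based method such that

$$|u^n-u^*|\le C\exp(-\Lambda q^n)\quad\text{for all }n$$

throughout that neighborhood. The method may depend on the reference problem, and $C,\Lambda>0$ may depend on the data. Let $\rho_N$ be the supremum of the attainable orders.

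Put $D_j=\binom{N+j}{N}$, and let $\underline\rho_N>1$ solve

$$q^{-1}+2\sum_{j\ge1}q^{-D_j}=1.\tag{2.2}$$

Put $\overline\rho_1=1+\sqrt2$ and $\overline\rho_2=\sqrt{3.9}$. For $N\ge3$ let $\overline\rho_N>1$ solve $q^{N-1}(q-1)=2$.

**Theorem 2.3.** *For every $N\ge1$ we have $\underline\rho_N\le\rho_N\le\overline\rho_N$.*

The two inequalities follow from Theorems 3.2 and 5.1.

| $N$ | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| $\rho_N\ge$ | $1+\sqrt2$ | 1.76 | 1.56 | 1.23 | 1.039 |
| $\rho_N\le$ | $1+\sqrt2$ | 1.98 | 1.70 | 1.26 | 1.041 |

TABLE 2.1. The bounds of Theorem 2.3, rounded outward.

**Corollary 2.4.** *The relations (1.2) hold. Put $k_N=\ln2/\ln\rho_N$ and let $k\in\mathbb N$. If $k>k_N$, every reference problem admits a locally R-quadratically convergent projection-based method with $k$ state solves per iteration. If $k<k_N$, some reference problem admits no such method, even with an arbitrary finite offline phase.*

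For the proof see the Appendix.

**Remark 2.5.** The leading term $N/\log_2N$ is unchanged if adjoint solves are counted too. The lower bound persists, since all solves may be declared state solves. In the other direction, Shamanskii's method [4, 13] uses $N$ sensitivities and $k$ state–adjoint pairs to reach order $k+1$, and one takes $k\approx N/\ln N$. ◊

## 3. A method with one state and one adjoint solve per step

Fix $1<q<\underline\rho_N$ and choose $m\ge1$ with

$$\beta:=q^{-1}+2\sum_{j=1}^mq^{-D_j}>1.$$

Write $D=D_m$ and $D_{-1}=0$. Choose a $D$-periodic sequence of unit vectors $\xi_k\in\mathbb R^N$ such that, for $0\le j\le m$, any $D_j-D_{j-1}$ consecutive vectors are unisolvent for the homogeneous polynomials of degree $j$. A generic choice works, because only finitely many nonzero polynomials in $\xi_1,\dots,\xi_D$ must not vanish. Let $\delta_k=\exp(-\Lambda q^k)$, and let $\mathcal B\subset\operatorname{int}\mathcal D$ be a closed ball around $u^\circ$.

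**Algorithm 1** (Galerkin method with a moving snapshot window)

1. Set $u^0=\dots=u^{D-1}=u^\circ$. For $n=1,2,\dots$ perform steps 2–4.
2. Set $c_n=u^{n-1}+\delta_n\xi_n$. Compute $y(c_n)$ and $p(c_n)$.
3. If $n\ge D$, set $V^n=\operatorname{span}\{y(c_k),p(c_k):n-D<k\le n\}$. Let $\hat J_n$ be the cost with $y(u)$ replaced by its Galerkin approximation in $V^n$.
4. If $n\ge D$, let $u^n$ minimize $\hat J_n$ over $\mathcal B$.

The numbers (2.1) determine $\hat J_n$ up to a constant, so this is a projection-based method. The next lemma is proved in the Appendix.

**Lemma 3.1.** *There are $\theta\in(0,1)$ and $C$, depending only on $m$ and $(\xi_k)$, with the following property. Let $u^*\in\mathcal B$, and let $E$ be a $C^{m+1}$ map from $\mathcal B$ to a Hilbert space whose derivative of order $m+1$ is bounded by $1$. Suppose that, for $n-D<k\le n$,*

$$c_k\in\mathcal B,\qquad E(c_k)=0,\qquad|c_k-u^*-\delta_k\xi_k|\le\theta\delta_k,\qquad\delta_{k+1}\le\theta\delta_k.$$

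*Then $\|E(u^*)\|\le C\delta_n\pi_n$ and $\|E'(u^*)\|\le C\pi_n$, where $\pi_n=\prod_{j=1}^m\delta_{n+1-D_j}$.*

**Theorem 3.2.** *Let a reference problem be given. If $\mathcal B$ is small, $\Lambda$ is large, and the data are sufficiently close to the reference data, then Algorithm 1 satisfies $|u^n-u^*|\le\theta\delta_{n+1}$ for all $n\ge0$.*

*Proof.* For $n<D$ the claim holds by the closeness of the data. Let $n\ge D$ and assume it for smaller indices.

Let $\Pi(u)$ be the $a_u$-orthogonal projection onto $V^n$. Since $a_u\ge a$ and $a_u$ is affine in $u$, the derivatives of $\Pi$ of each fixed order are bounded independently of $V^n$. The same then holds for

$$E(u)=(E_y,E_p)=\big((I-\Pi(u))y(u),\,(I-\Pi(u))p(u)\big).$$

This map vanishes at the last $D$ sample points, so Lemma 3.1 applies to a fixed multiple of it. The adjoint equation and Galerkin orthogonality give

$$\hat J_n(u)-\hat J(u)=a_u(E_y,E_p)+\tfrac12\|P_0E_y\|_{L^2(\Omega)}^2.$$

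On $\mathcal B$ the Hessian of this difference is bounded by $C(\|E\|+\|E'\|)\le C(\delta_1+\operatorname{diam}\mathcal B)$. Hence $\hat J_n$ is strongly convex on $\mathcal B$, uniformly in $n$. It follows that

$$|u^n-u^*|\le C|\nabla\hat J_n(u^*)|\le C\delta_n\pi_n^2=C\delta_{n+1}^\beta\le\theta\delta_{n+1}$$

for large $\Lambda$. □

## 4. The example

In this section we construct a family of problems in which the minimizer can be moved without changing the reported numbers.

**4.1. Series representation.** Let

$$\Omega=(0,1)^2,\quad\kappa=\eta=K:=4(N+1),\quad g=0,\quad y_d=0,\quad\sigma=1,\quad\mathcal D=[0,1]^N.$$

We shall partition $\Omega$ into sets $\Omega_0,\dots,\Omega_N$ whose indicators depend only on $x_1$, and take $b_i=\chi_{\Omega_i}$. Let $P_i$ be multiplication by $\chi_{\Omega_i}$, so that $\sum_{i=0}^NP_i=I$.

Let $\zeta_\nu$ be the orthonormal eigenfunctions of $-\zeta''=\omega_\nu^2\zeta$ on $(0,1)$ with $\partial_n\zeta+\zeta=0$. Then $(\nu-1)\pi<\omega_\nu<\nu\pi$ and $\omega_1>1$, and we take $\zeta_1>0$. The solution operator $G$ for $u=0$ is self-adjoint on $L^2(\Omega)$, and $\|G\|\le1/K$. The operators $G$ and $P_i$ leave the mutually orthogonal spaces $\{z(x_1)\zeta_\nu(x_2)\}$ invariant.

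Consider real series $R=\sum R_{\mathbf w}\mathbf w$ over the words in noncommuting letters $X_0,\dots,X_N$, including the empty word. Reversal of words is denoted by $*$. For $\mathbf w=X_{i_1}\cdots X_{i_k}$ put

$$T_{\mathbf w}=GP_{i_1}G\cdots P_{i_k}G,\qquad T(R)=\sum R_{\mathbf w}T_{\mathbf w}.$$

The sum converges absolutely if $R_{\mathbf w}=O(2^{|\mathbf w|})$. We have $T(RX_iS)=T(R)P_iT(S)$ and $T(R^*)=T(R)^*$. For $c\in\mathcal D$ let

$$Y(c)=\sum_{k\ge0}\Big(-\sum_{i=1}^Nc_iX_i\Big)^k.$$

Then $Y(c)=Y(c)^*$, and $T(Y(c))$ is the solution operator for $a_c$.

For a list $\mathbf c=(c^1,\dots,c^s)$ in $\mathcal D$, let $\mathcal R(\mathbf c)$ be the span of all products

$$Y(c^{j_1})X_{i_1}Y(c^{j_2})\cdots X_{i_{k-1}}Y(c^{j_k}),\qquad k\ge1,\quad j_1<\dots<j_k.$$

Put $|R|_s=\max_{|\mathbf w|<s}|R_{\mathbf w}|$. A rational series is determined by its coefficients of low degree [3], and we need a quantitative form of this fact.

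**Lemma 4.1.** *Every $R\in\mathcal R(c^1,\dots,c^s)$ satisfies $|R_{\mathbf w}|\le2^{s+|\mathbf w|}|R|_s$ for all $\mathbf w$.*

The next result says that, for a suitable partition, the differential equation detects every symmetric series of this kind. Both proofs are in the Appendix.

**Proposition 4.2.** *There are a partition as above into sets of positive measure, disjoint sets $I_s\subset\{2,3,\dots\}$ with $|I_s|\le e^{Cs}$ for $s\ge s_0$, and functions $f_\nu=z_\nu(x_1)\zeta_\nu(x_2)$ with $\|f_\nu\|_{L^2(\Omega)}^2=2$, such that*

$$|R|_s\le e^{6s^5}\max_{\nu\in I_s}|\mu_\nu(R)|,\qquad\mu_\nu(R):=(f_\nu,T(R)f_\nu),$$

*for every list $\mathbf c$ of length $s\ge s_0$ and every $R=R^*\in\mathcal R(\mathbf c)$.*

**4.2. The family of source terms.** Fix this partition and let $f^\circ=\varepsilon\zeta_1(x_2)$. For small $\varepsilon>0$ the cost is strongly convex on $\mathcal D$, and $\partial_i\hat J>0$ where $u_i=1$. Where $u_i=0$, the strong maximum principle gives

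$$\partial_i\hat J(u)=-\big(P_iy(u),T(Y(u))P_0y(u)\big)<0.$$

So the minimizer is interior. This is our reference problem.

For $\nu\in I_s$ put $\bar\alpha_\nu=\vartheta e^{-s^2}$, and consider

$$f=f^\circ+\sum_\nu\sqrt{\alpha_\nu}\,f_\nu,\qquad0\le\alpha_\nu\le2\bar\alpha_\nu.\tag{4.1}$$

For small $\vartheta>0$ these functions lie in any prescribed neighborhood of $f^\circ$. Their minimizers then lie in a fixed compact subset of $\operatorname{int}\mathcal D$, and $\lambda I\le\nabla^2\hat J\le\lambda^{-1}I$ on $\mathcal D$ for a fixed $\lambda>0$. By orthogonality,

$$\mu(R):=(f,T(R)f)=(f^\circ,T(R)f^\circ)+\sum_\nu\alpha_\nu\mu_\nu(R)\tag{4.2}$$

is affine in the weights. The cost is

$$\hat J(u)=\frac12\mu\big(Y(u)X_0Y(u)\big)+\frac12\sum_{i=1}^N|\Omega_i|u_i^2.\tag{4.3}$$

**4.3. Undetectable perturbations.** Fix a projection-based method. By induction, its solutions are $w_j=T(S_j)f$ with

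$$S_j=Y(c^j)\Big(\beta_j+\sum_{l<j}\sum_{i=0}^N\beta_{jil}X_iS_l\Big),\tag{4.4}$$

where $c^j$ and the scalars are those of the $j$th request. All numbers (2.1) are linear combinations of the $\mu(S_j)$ and $\mu(S_l^*X_iS_j)$, with coefficients fixed by the requests. For $a(w_j,w_l)$ this follows by testing the equation for $w_j$ with $w_l$.

Define $(\mathrm d_iR)_{\mathbf w}=R_{X_i\mathbf w}$ and put $c^j_0=0$. From $Y(c)=1-\sum c_iX_iY(c)$ we get

$$\mathrm d_iS_j=-c^j_iS_j+\sum_{l<j}\beta_{jil}S_l.\tag{4.5}$$

For a polynomial $\phi$ in the letters, write $\langle\phi,R\rangle=\sum\phi_{\mathbf w}R_{\mathbf w}$ and $\|\phi\|=\sum|\phi_{\mathbf w}|$. Let $\mathcal N_n$ consist of the polynomials in $X_1,\dots,X_N$ that annihilate the series of the first $n$ state solves. For $n\le0$ there is no condition.

In the series of an adjoint solve every word contains $X_0$. Hence $\phi\in\mathcal N_n$ annihilates every $S_j$ that precedes the $(n+1)$st state solve. For these $j$, (4.5) gives

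$$\langle\mathbf w\phi,S_j\rangle=0\quad\text{for every word }\mathbf w.\tag{4.6}$$

We associate with $\phi$ the ordinary polynomial $\phi(u)=\langle\phi,Y(u)\rangle$. An affine function $L(u)=l_0+\sum l_iu_i$ is identified with $l_0-\sum l_iX_i$. Then $(L\phi)(u)=L(u)\phi(u)$ and $\|L\phi\|\le\|L\|\|\phi\|$. Let $c_n\in\mathcal D$ denote the point used in the $n$th state solve. By (4.5) and (4.6),

$$L\mathcal N_n\subset\mathcal N_n\ \text{ for all }L,\qquad L\mathcal N_n\subset\mathcal N_{n+1}\ \text{ if }L(c_{n+1})=0.\tag{4.7}$$

**Proposition 4.3.** *There is a polynomial $\mathsf p$, depending only on the family (4.1) and the method, with the following property. Let $|\alpha_\nu-\bar\alpha_\nu|\le\bar\alpha_\nu/2$ for all $\nu$, and let $u$ be the minimizer. Run the method until it requests the $(n+1)$st state solve. Suppose that $\phi,\psi\in\mathcal N_n$ have norm at most $1$ and degree at most $n+2$, and that*

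$$0<\delta\le e^{-\mathsf p(n)}|\phi(u)|\,|\nabla\psi(u)|.$$

*Then the weights $\alpha_\nu$ can be changed by at most $2^{-n-3}\bar\alpha_\nu$ so that no number reported so far changes and the new minimizer $u'$ satisfies*

$$|u'-u|=\delta,\qquad|\nabla\psi(u)\cdot(u'-u)|\ge\tfrac14\lambda^2\delta\,|\nabla\psi(u)|.$$

We call this a *move of length $\delta$ with the pair $(\phi,\psi)$*. The proof is in the Appendix.

## 5. The order barrier

We now apply such moves before each state solve is answered.

**Theorem 5.1.** *Consider the reference problem of Section 4.2, and let $q>\overline\rho_N$. For every projection-based method and every $L^2$-neighborhood of $f^\circ$ there are a source term $f$ in that neighborhood and $\Lambda>0$ such that*

$$|u^n-u^*|\ge\exp(-\Lambda q^n)\quad\text{for all }n\ge0.$$

*Proof.* We start with $\alpha_\nu=\bar\alpha_\nu$ and answer all solves with the current weights. *Stage $n$* takes place when the $(n+1)$st state solve has been requested but not yet answered. At that time $u^n$, $c_{n+1}$ and $\mathcal N_{n+1}$ are fixed. Each stage has at most two moves, so $|\alpha_\nu-\bar\alpha_\nu|\le\bar\alpha_\nu/2$ always holds. The current minimizer is denoted by $u$.

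Below, $\epsilon_n$ and $\gamma_n$ ($n\in\mathbb Z$) are powers of a small number $\tau$ with geometrically growing exponents. At stage $n$ we use two abbreviations:

- $A\lesssim B$ means $A\le e^{\mathsf q(n)}B$ with a polynomial $\mathsf q$ independent of $\tau$.
- $A\ll B$ means $A\lesssim\epsilon_n^\beta B$ with a fixed $\beta>0$.

For small $\tau$, the relation $A\ll B$ absorbs any prescribed factor $e^{\mathsf q(n)}$, simultaneously for all $n\ge0$. Only finitely many polynomials $\mathsf q$ and exponents $\beta$ occur. All polynomials $\phi$ used below have norm at most $1$ and degree at most $n+2$. On $\mathcal D$ they therefore satisfy $|\phi|\le1$ and $|\nabla\phi|+|\nabla^2\phi|\lesssim1$.

*Step 1: the first move.* We shall verify that moves of every length up to $10\epsilon_n$ are available at stage $n$. The lengths $0$, $5\epsilon_n$ and $10\epsilon_n$ lead to three points with mutual distances at least $5\epsilon_n$. One of them has distance at least $2\epsilon_n$ from both $u^n$ and $c_{n+1}$, and we go there.

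A second move, if there is one, will have length $\ll\epsilon_n$. Also $\epsilon_{n+1}\ll\epsilon_n$. So from then on, and in the limit,

$$|u-u^n|\ge\epsilon_n,\qquad|u-c_{n+1}|\ge\epsilon_n.\tag{5.1}$$

We shall use the affine function $L_u(v)=(v_1-u_1)/2$. It satisfies $\|L_u\|\le1$ and $|\nabla(L_u\phi)(u)|=|\phi(u)|/2$.

*Step 2: the case $N=1$.* Put $\epsilon_n=\tau^{q^n}$. No second move is made. At stage $0$ use the pair $(1,L_u)$. For $n\ge1$, (4.7) shows that

$$\phi_n(v)=\prod_{j=1}^n\frac{v-c_j}2$$

belongs to $\mathcal N_n$. Put $\phi_0=1$ and $\Pi=\prod_{j=0}^{n-2}\epsilon_j\ge\tau^{q^{n-1}/(q-1)}$. By (5.1),

$$|\phi_{n-1}(u)|\gtrsim\Pi,\qquad|\phi_{n-1}'(u)/\phi_{n-1}(u)|\le n/\epsilon_{n-2}.$$

If $|u-c_n|\le\epsilon_{n-2}/(2n)$, then $|\phi_n'(u)|\ge|\phi_{n-1}(u)|/4$. Thus $|\phi_n(u)\phi_n'(u)|\gtrsim\epsilon_{n-1}\Pi^2$, and we use the pair $(\phi_n,\phi_n)$. Otherwise, since $q>2$,

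$$|\phi_n(u)|^2\gtrsim\epsilon_{n-2}^2\Pi^2\ge\epsilon_{n-1}\Pi^2,$$

and we use $(\phi_n,L_u\phi_n)$. Now $q>1+\sqrt2$ implies $q>1+2/(q-1)$. Hence $\epsilon_n\ll\epsilon_{n-1}\Pi^2$, and the first move is available.

*Step 3: the scheme for $N\ge2$.* Put $\phi_j=1$ for $j\le0$. At stage $n$ we construct $\phi_{n+1}\in\mathcal N_{n+1}$ of degree at most $n+1$ such that $|\phi_{n+1}(u)|\ge2\gamma_{n+1}$ at the end of the stage. We shall have $\epsilon_{n+1}\ll\gamma_{n+1}$. Hence all later moves preserve

$$|\phi_{n+1}(u)|\ge\gamma_{n+1}.\tag{5.2}$$

The affine functions form a space of dimension $N+1$. By (4.7) there is therefore, for $j\le n+1$, an $L$ with $\|L\|=1$ and

$$\psi_j:=L\phi_{j-N}\in\mathcal N_j.$$

At every point $u\in\mathcal D$ with $|\phi_{j-N}(u)|\ge\gamma_{j-N}$ we have

$$|\nabla\psi_j(u)|\gtrsim\gamma_{j-N}\quad\text{or}\quad|\psi_j(u)|\gtrsim\gamma_{j-N}^2.\tag{5.3}$$

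To see this, let $1\le M\lesssim1$ bound $|\nabla\phi_{j-N}|$. If $|L(u)|\ge\gamma_{j-N}/(8NM)$, the second alternative holds. Otherwise $1=\|L\|\le|L(u)|+2N|\nabla L|$ gives $|\nabla L|\ge1/(4N)$. The product rule then gives $|\nabla\psi_j(u)|\ge\gamma_{j-N}/(8N)$.

Take $j=n$ in (5.3), and use the pair $(\phi_n,\psi_n)$ or $(\psi_n,L_u\psi_n)$, respectively. The first move is then available provided that

$$\epsilon_n\ll\gamma_n\gamma_{n-N},\qquad\epsilon_n\ll\gamma_{n-N}^4.\tag{5.4}$$

After the first move we choose $\phi_{n+1}$. If $|\phi_{n+1}(u)|\ge2\gamma_{n+1}$, the stage ends. If not, we shall check that

$$\gamma_{n+1}\ll|\phi_n(u)|\,|\nabla\phi_{n+1}(u)|^2,\qquad\gamma_{n+1}\ll\epsilon_n|\nabla\phi_{n+1}(u)|.\tag{5.5}$$

Then the pair $(\phi_n,\phi_{n+1})$ allows a second move of length

$$\delta=\frac{20\gamma_{n+1}}{\lambda^2|\nabla\phi_{n+1}(u)|}\ll\epsilon_n.$$

The linear part of $\phi_{n+1}$ changes by at least $5\gamma_{n+1}$. The Taylor remainder is $\lesssim\delta^2\ll\gamma_{n+1}$. So $|\phi_{n+1}|\ge2\gamma_{n+1}$ at the new point.

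The standard choice is $\phi_{n+1}=\psi_{n+1}$. By (5.2) and (5.3), it yields (5.5) whenever

$$\gamma_{n+1}\ll\gamma_n\gamma_{n+1-N}^2,\qquad\gamma_{n+1}\ll\epsilon_n\gamma_{n+1-N}.\tag{5.6}$$

Indeed, the first relation and $|\psi_{n+1}(u)|<2\gamma_{n+1}$ exclude the second alternative in (5.3).

*Step 4: the case $N\ge3$.* Put $\gamma_n=\tau^{q^n}$ and $\epsilon_n=\gamma_n\gamma_{n+1-N}$. The assumption on $q$ reads $q^N>q^{N-1}+2$, which gives (5.6). It also gives $q^N+q>q^N+1>4$, and hence (5.4).

*Step 5: the case $N=2$.* The choice in Step 4 would only give the bound $2$. We improve it at every second stage. For even $n$ put $t=\tau^{3.9^{n/2}}$ and

$$\gamma_n=t,\qquad\epsilon_n=t^{1.26},\qquad\gamma_{n+1}=t^{2.06},\qquad\epsilon_{n+1}=t^{2.7}.$$

Then $\gamma_{n-2}\ge t^{0.257}$, $\gamma_{n-1}\ge t^{0.529}$ and $\gamma_{n+2}=t^{3.9}$. Comparing exponents gives (5.4) at stages $n$ and $n+1$, and (5.6) at stage $n$. So we take $\phi_{n+1}=\psi_{n+1}$.

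It remains to choose $\phi_{n+2}$ after the first move of stage $n+1$. We must verify (5.5) at that stage when $|\phi_{n+2}(u)|<2t^{3.9}$.

*(a) Suppose $|\phi_{n+1}(u)|\ge t^{1.89}$.* Take $\phi_{n+2}=\psi_{n+2}$. Then (5.3) gives $|\nabla\phi_{n+2}(u)|\gtrsim t$. Now (5.5) follows from $3.9>1.89+2$ and $3.9>2.7+1$.

*(b) Suppose $|\phi_{n+1}(u)|<t^{1.89}$.* Since $t^{1.89}\ll\gamma_{n-1}^2$, (5.3) gives $|\nabla\phi_{n+1}(u)|\gtrsim t^{0.529}$. Together with (5.2),

$$|\phi_{n+1}(u)|\ge t^{2.06},\qquad\frac{|\nabla\phi_{n+1}(u)|}{|\phi_{n+1}(u)|}\gtrsim t^{-1.36}.$$

Let $\xi$ be the unit vector along $u-c_{n+1}$. Put $L(v)=\xi\cdot(v-c_{n+1})/4$ and $\chi=L\phi_n$. Then $\chi\in\mathcal N_{n+1}$ by (4.7). By (5.1) and (5.2),

$$|\chi(u)|\gtrsim\epsilon_n\gamma_n=t^{2.26},\qquad\frac{|\nabla\chi(u)|}{|\chi(u)|}\lesssim\frac1{\epsilon_n}+\frac1{\gamma_n}\lesssim t^{-1.26}.$$

Membership in $\mathcal N_{n+2}$ is one further linear condition. So we can choose

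$$\phi_{n+2}=a_1\phi_{n+1}+a_2\chi\in\mathcal N_{n+2},\qquad|a_1|+|a_2|=1.$$

At $u$, the larger of the two summands has modulus $\gtrsim t^{2.26}$. If their sum has modulus below $2t^{3.9}$, their moduli agree within a factor of two. Their gradients then cannot cancel, because $t^{-1.26}\ll t^{-1.36}$. Hence

$$|\nabla\phi_{n+2}(u)|\gtrsim t^{2.26-1.36}=t^{0.9}.$$

Now (5.5) follows from $3.9>2.06+1.8$ and $3.9>2.7+0.9$.

*Step 6: passage to the limit.* The weights converge, and the source terms converge in $L^2(\Omega)$ to a member $f$ of the family (4.1). The minimizers converge to its minimizer $u^*$. Each reported number is continuous in the source term and is unchanged by all later moves. The method therefore makes the same requests and returns the same $u^n$ when it is run on $f$. By (5.1), $|u^n-u^*|\ge\epsilon_n\ge\tau^{2q^n}$. □

**Remark 5.2.** 1) Theorem 5.1 is consistent with [8, Theorem 4.12], where the number of snapshots is not limited. It bounds the cost of any projection-based realization of that rate from below.

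2) The result concerns the worst case at the continuous level, with exact solves. The control regions of the example consist of infinitely many strips. We make no claim for a prescribed simple partition, for randomized methods, or for methods that use information beyond (2.1).

3) For $N\ge2$ the exact value of $\rho_N$ is not determined here. ◊

## Appendix

**Proof of Corollary 2.4.** For $N=1$, equation (2.2) becomes $q^2-2q-1=0$. So $\rho_1=1+\sqrt2$. For $N\ge2$ we have $\overline\rho_N<2$.

Keeping only the term $j=1$ in (2.2) shows that $\rho=\rho_N$ satisfies $\rho^N(\rho-1)\ge2$. For $N\ge3$ also $\rho^{N-1}(\rho-1)\le2$, and so $\rho\to1$ as $N\to\infty$. With $x=1/\ln\rho$ these inequalities read

$$N-1\le x\ln\frac2{e^{1/x}-1}\le N.$$

Thus $x\ln(2x)=N+O(1)$. The solution of $x\ln(2x)=N$ is $N/W(2N)$, and the mean value theorem gives (1.2).

If $k>k_N$, some attainable $q$ has $q^k>2$, and the iterates $u^{kj}$ converge R-quadratically. Conversely, suppose that every reference problem admits a quadratic method with $k$ state solves per iteration. Returning the latest iterate shows that $2^{1/k}$ is attainable, since a finite offline phase only changes $C$ and $\Lambda$. Hence $k\ge k_N$. □

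**Proof of Lemma 3.1.** For $j\le m$ let $t_j$ be the norm of the homogeneous Taylor term of degree $j$ of $E$ at $u^*$. Put $t_{m+1}=1$ and $K_j=\{k:n-D_j<k\le n-D_{j-1}\}$.

For small $\theta$ the vectors $(c_k-u^*)/\delta_k$, $k\in K_j$, are uniformly unisolvent in degree $j$. Taylor's formula and $E(c_k)=0$ therefore give

$$t_j\le C\max_{k\in K_j}\sum_{0\le i\le m+1,\ i\ne j}t_i\delta_k^{i-j}.$$

Put $\Delta_l=\delta_{n+1-D_l}$ and $x_j=t_j/\prod_{l=j}^m\Delta_l$, so that $x_{m+1}=1$. For $k\in K_j$ we have $\delta_k\le\Delta_l$ if $l\ge j$, and $\Delta_l\le\theta\delta_k$ if $l<j$. Hence

$$x_j\le C\sum_{i>j}x_i+C\theta\sum_{i<j}x_i.$$

Downward induction gives $x_j\le C'(1+\theta\max_ix_i)$. For small $\theta$ all $x_j$ are thus bounded by $2C'$. The cases $j=0,1$ are the claim. □

**Proof of Lemma 4.1.** Let $\mathrm d_i$ be as in Section 4.3. Put $\mathcal R_j=\mathcal R(c^j,\dots,c^s)$ and $\mathcal R_{s+1}=\{0\}$. With $c_0=0$ we have

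$$(\mathrm d_i+c_i)Y(c)=0,\qquad(\mathrm d_i+c_i)\big(Y(c)X_kS\big)=\delta_{ik}S.$$

So each $\mathcal R_j$ is invariant under $\mathrm d_i$, and $(\mathrm d_i+c_i^j)\mathcal R_j\subset\mathcal R_{j+1}$. For $k\le s$ define

$$R^{i_1\dots i_k}=(\mathrm d_{i_k}+c^k_{i_k})\cdots(\mathrm d_{i_1}+c^1_{i_1})R.$$

This series vanishes for $k=s$. For $k<s$ its constant term has modulus at most $2^s|R|_s$, and

$$\mathrm d_iR^{i_1\dots i_k}=R^{i_1\dots i_ki}-c_i^{k+1}R^{i_1\dots i_k}.$$

Applying $|\mathbf w|$ of the operators $\mathrm d_i$ to $R$ thus gives a combination of these series whose coefficients have absolute sum at most $2^{|\mathbf w|}$. Taking constant terms proves the lemma. □

**Proof of Proposition 4.2.** Throughout, $s\ge s_0$, where $s_0$ is large and depends only on $N$. We may assume $|R|_s=1$.

*Step 1: patterns on the line.* We detect a word by an ordered sequence of intervals, much as iterated integrals detect words in [7]. A *pattern of level $s$* consists of a word $\mathbf v=X_{v_1}\cdots X_{v_k}$ with $0\le k<s$, a vector $r\in\{1,2\}^k$, and a sign.

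Place intervals $Q_0=(-1,0),Q_1,\dots,Q_{k+1}$ from left to right, with gaps of length $s^2$. For $1\le j\le k$ let $Q_j$ have length $r_js^2$. Let $Q_{k+1}=(d_r,d_r+1)$, so that $d_r\le(3k+1)s^2\le3s^3$. Give $Q_j$ the color $v_j$ for $1\le j\le k$, and give all other points the color $0$. Put $z=\chi_{Q_0}\pm\chi_{Q_{k+1}}$.

Let $\mathsf G$ be convolution with $\frac12e^{-|\xi|}$. Define $\mathsf T_{\mathbf w}$ like $T_{\mathbf w}$, using $\mathsf G$ and this coloring, and put

$$\Phi_j=\sum_{|\mathbf w|=j}R_{\mathbf w}(z,\mathsf T_{\mathbf w}z)_{L^2(\mathbb R)}.$$

Lemma 4.1 gives $|\Phi_j|\le2^{s+1}(2N+2)^j$. Choose $\mathbf v$ with $|R_{\mathbf v}|=1$ and $k=|\mathbf v|<s$. We claim that some $r$ and some sign give

$$|\Phi_k|\ge e^{-4s^3}.\tag{A.1}$$

For a chain of points $\xi_0,\dots,\xi_{k+1}$ let $B=\sum_j(\xi_j-\xi_{j+1})_+$ be its total backward length. Its total length is $\xi_{k+1}-\xi_0+2B$. Let $\mathbf w(\xi)$ be the word formed by the colors of $\xi_1,\dots,\xi_k$. Write $\xi_{k+1}=d_r+\xi'$. Since $R=R^*$, polarization gives

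$$\Phi_k^+-\Phi_k^-=2^{1-k}e^{-d_r}\int_{-1}^0\!\int_0^1e^{\xi_0-\xi'}\mathcal K_r\,d\xi'd\xi_0,\qquad\mathcal K_r=\int_{\mathbb R^k}R_{\mathbf w(\xi)}e^{-2B}d\xi_1\cdots d\xi_k.\tag{A.2}$$

For $k=0$ we have $\mathcal K_r=R_{\mathbf v}$, and (A.1) follows. For $k\ge1$ fix $\xi_0,\xi'$ and consider the alternating sum $\sum_r(-1)^{r_1+\dots+r_k}\mathcal K_r$. We divide the chains into three classes.

1) *Chains with $B\ge s^2$.* Every $\xi_j$ lies within distance $B$ of $[\xi_0,\xi_{k+1}]$. Hence $e^{-B}\le\prod_j\exp(-\operatorname{dist}(\xi_j,[\xi_0,\xi_{k+1}])/k)$. These chains contribute at most $e^{-s^2}(d_r+2+2k)^k\le e^{-s^2}(8ks^2)^k$ to $|\mathcal K_r|$.

2) *Chains with $B<s^2$ that miss one of $Q_1,\dots,Q_k$.* Let $Q_j$ be the first interval missed. The chain crosses it exactly once, in the forward direction. Change $r_j$ from $1$ to $2$ and shift all points to the right of $Q_j$ by $s^2$. This is a measure-preserving bijection that preserves $B$, the colors and the set of missed intervals. So these contributions cancel in the alternating sum.

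3) *Chains with $B<s^2$ that meet all of $Q_1,\dots,Q_k$.* The gaps force $\xi_j\in Q_j$ for each $j$. So $B=0$, and the contribution to $\mathcal K_r$ is $R_{\mathbf v}\prod_j(r_js^2)$. Its alternating sum is $s^{2k}R_{\mathbf v}$.

Since $(16s)^se^{-s^2}\le\frac12$, the alternating sum differs from $s^{2k}R_{\mathbf v}$ by at most $s^{2k}/2$. Inserting this in (A.2) gives

$$\sum_r2^{k-1}e^{d_r}|\Phi_k^+-\Phi_k^-|\ge\tfrac12(1-e^{-1})^2,$$

which implies (A.1).

*Step 2: the partition.* There are at most $2s(2N+2)^s$ patterns of level $s$. Assign to each of them $s$ even indices $\nu$ with $e^{s^4}\le\omega_\nu\le2e^{s^4}$, using no index twice. These indices form $I_s$.

To each $\nu\in I_s$ assign an interval $\Sigma_\nu\subset(0,1)$ of length $e^{-s^2}$, with midpoint $\bar x_\nu$. For large $s_0$ the intervals of all levels can be taken pairwise disjoint. Color $\Sigma_\nu$ by the pattern of $\nu$ in the variable $\xi=\omega_\nu(x_1-\bar x_\nu)$, and give all remaining points the color $0$. Let $\Omega_i$ be the set where $x_1$ has color $i$, and put $z_\nu(x_1)=\omega_\nu^{1/2}z(\xi)$. None of these choices depends on $R$.

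In the variable $\xi$, the interval $Q=[-1,3s^3+1]$ has distance at least $2e^s$ from the complement of $\Sigma_\nu$. On the $\nu$th invariant subspace, $G$ acts as $t_\nu\tilde G$ with $t_\nu=1/(K\omega_\nu^2)$. Here $\tilde G$ inverts $1-\partial_\xi^2$ on the rescaled interval, with boundary operator $\partial_n+\omega_\nu^{-1}$, and $\|\tilde G\|\le1$.

Let $\varpi=e^{-\operatorname{dist}(\cdot,Q)/2}$. If $|v|\le\varpi$, then $|\mathsf Gv|\le2\varpi$ and $|(\mathsf Gv)'|\le2\varpi$. The difference $\tilde Gv-\mathsf Gv$ solves the homogeneous equation with Robin data of size at most $4\exp(-e^s)$. By the energy estimate its $L^2$-norm is at most $C\exp(-e^s)$. The actual coloring differs from that of the pattern only outside $\Sigma_\nu$, where $\varpi$ has $L^2$-norm at most $C\exp(-e^s)$.

Now replace the factors of $\mathsf T_{\mathbf w}$ one at a time, keeping the actual factors, which have norm at most $1$, on the left. This gives

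$$\big|t_\nu^{-|\mathbf w|-1}(f_\nu,T_{\mathbf w}f_\nu)-(z,\mathsf T_{\mathbf w}z)_{L^2(\mathbb R)}\big|\le C2^{|\mathbf w|}\exp(-e^s).$$

By Lemma 4.1, the function $\Phi(t)=\sum_j\Phi_jt^j$ of the pattern of $\nu$ therefore satisfies

$$|\Phi(t_\nu)|\le e^{3s^4}|\mu_\nu(R)|+C2^s\exp(-e^s).\tag{A.3}$$

*Step 3: extraction of $\Phi_k$.* Take a pattern satisfying (A.1). Its $s$ nodes $t_\nu$ lie in $(0,t_0]$ with $t_0=e^{-2s^4}$, and their mutual distances are at least $e^{-4s^4}$. Interpolate $\Phi$ at these nodes by a polynomial of degree less than $s$. By Lagrange's formula its coefficients have modulus at most

$$s2^se^{4s^4(s-1)}\max_\nu|\Phi(t_\nu)|.$$

For $j\ge s$, Newton's formula bounds the coefficient of $t^k$ in the interpolant of $t^j$ by

$$\sum_{i<s}\binom ji\binom ikt_0^{j-k}\le3^jt_0^{j-k}.$$

The terms of $\Phi$ with $j\ge s$ thus contribute at most $\sum_{j\ge s}2^{s+1}(6N+6)^jt_0^{j-s+1}\le e^{-s^4}$ to that coefficient. With (A.1) and (A.3) we obtain

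$$e^{-4s^3}\le|\Phi_k|\le e^{5s^5}\max_{\nu\in I_s}|\mu_\nu(R)|+2e^{-s^4}.$$

Hence the maximum is at least $e^{-6s^5}$. □

**Proof of Proposition 4.3.** *Step 1: the new point.* Define a function $h$ on $\mathcal D$ by

$$h=\phi\psi-\frac{\psi(u)}{2\phi(u)}\phi^2\ \text{ if }|\psi(u)|\le|\phi(u)|,\qquad h=\frac{\phi(u)}{2\psi(u)}\psi^2\ \text{ otherwise}.$$

In both cases $\nabla h(u)=\phi(u)\nabla\psi(u)$ and $\|h\|_{C^2(\mathcal D)}\le C(n+1)^2$.

If $\mathsf p$ is large and $0\le t\le2e^{-\mathsf p(n)}/\lambda$, the Hessian of $\hat J+th$ has its spectrum in $[\lambda/2,2/\lambda]$. This function then has an interior minimizer $u(t)$, which is continuous in $t$. With the mean Hessian $H_t$ along the segment from $u$ to $u(t)$,

$$H_t\,(u(t)-u)=-t\,\phi(u)\nabla\psi(u).$$

By the intermediate value theorem, some such $t$ gives $|u(t)-u|=\delta$. The bounds on $H_t$ give the asserted inequality for $u'=u(t)$.

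*Step 2: a functional that annihilates the reports.* In the formula for $h$, replace each product of two functions $\phi_1,\phi_2\in\{\phi,\psi\}$ by $\phi_1^*X_0\phi_2+\phi_2^*X_0\phi_1$. This gives a polynomial $\Delta=\Delta^*$ of degree at most $2n+5$ with $\|\Delta\|\le3$. Each of its words contains $X_0$ exactly once. Therefore

$$\tfrac12\langle\Delta,Y(v)X_0Y(v)\rangle=h(v)\quad\text{for }v\in\mathcal D.\tag{A.4}$$

Let $M\ge n$ be the number of solves answered so far. We claim that

$$\langle\Delta,S_j\rangle=0,\qquad\langle\Delta,S_l^*X_iS_j\rangle=0\qquad(j,l\le M,\ 0\le i\le N).\tag{A.5}$$

The first identity follows from (4.6). For the second, expand $\langle\phi_1^*X_0\phi_2,S_l^*X_iS_j\rangle$ over the words $\mathbf v^*X_0\mathbf w$ and over the position taken by the middle letter $X_i$.

If this position lies in $\mathbf v^*X_0$, fix it and $\mathbf v$, and sum over $\mathbf w$. The result contains a factor $\langle\mathbf v'\phi_2,S_j\rangle$ with a word $\mathbf v'$, and this factor vanishes by (4.6). If the position lies in $\mathbf w$, fix it and $\mathbf w$, and sum over $\mathbf v$. The result contains a factor $\langle\mathbf w'\phi_1,S_l\rangle=0$. This proves (A.5).

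*Step 3: realization by the source term.* Extend the list

$$(c^1,\dots,c^M,c^M,\dots,c^1,u',u',u')$$

arbitrarily to a list $\mathbf c$ of length $s=\max(2M+6,s_0)$. Let $Z$ be the space of symmetric elements of $\mathcal R(\mathbf c)$. By (4.4), $Z$ contains the symmetric parts of all series in (A.5). It also contains the first derivatives of $Y(v)X_0Y(v)$ at $v=u'$, because $\partial Y/\partial v_i=-YX_iY$.

The degree of $\Delta$ is less than $s$. Proposition 4.2 therefore gives

$$|\langle\Delta,R\rangle|\le3|R|_s\le3e^{6s^5}\sum_{\nu\in I_s}|\mu_\nu(R)|\quad\text{for }R\in Z.$$

By the Hahn–Banach theorem there are numbers $\alpha'_\nu$ with $|\alpha'_\nu|\le3e^{6s^5}$ such that $\langle\Delta,R\rangle=\sum_{\nu\in I_s}\alpha'_\nu\mu_\nu(R)$ on $Z$. Replace $\alpha_\nu$ by $\alpha_\nu+t\alpha'_\nu$ for $\nu\in I_s$. Since $s$ is bounded by a polynomial in $n$, a suitable $\mathsf p$ ensures $|t\alpha'_\nu|\le2^{-n-3}\bar\alpha_\nu$.

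By (4.2), $\mu$ changes on $Z$ by $t\langle\Delta,\cdot\rangle$. Both functionals are invariant under reversal, so (A.5) shows that no reported number changes. By (4.3) and (A.4), the gradient of the new cost at $u'$ is $\nabla\hat J(u')+t\nabla h(u')=0$. The new source term belongs to the family (4.1), so the new cost is strongly convex and $u'$ is its minimizer. □

## References

[1] M. Bachmayr and A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. arXiv:1502.03117, 2015.

[2] S. Banholzer, T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, and S. Volkwein. An adaptive projected Newton non-conforming dual approach for trust-region reduced basis approximation of PDE-constrained parameter optimization. arXiv:2012.11653, 2020.

[3] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications.* Cambridge University Press, 2011.

[4] R.P. Brent. Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.*, 10:327-344, 1973.

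[5] R.P. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. *Numer. Math.*, 20:327-341, 1973.

[6] E. Casas and M. Mateos. Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750, 2025.

[7] K.-T. Chen. Integration of paths: a faithful representation of paths by noncommutative formal power series. *Trans. Amer. Math. Soc.*, 89:395-407, 1958.

[8] M. Kahlbacher and S. Volkwein. POD a-posteriori error based inexact SQP method for bilinear elliptic optimal control problems. *ESAIM: M2AN*, 46:491-511, 2012. Numbering follows SFB-Report 2010-015, Graz.

[9] F. Kangal, K. Meerbergen, E. Mengi, and W. Michiels. A subspace method for large-scale eigenvalue optimization. *SIAM J. Matrix Anal. Appl.*, 39:48-82, 2018.

[10] M. Kartmann and S. Volkwein. Optimality-based control space reduction for infinite-dimensional control spaces. arXiv:2510.14479, 2025.

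[11] D. Kressner, D. Lu, and B. Vandereycken. Subspace acceleration for the Crawford number and related eigenvalue optimization problems. *SIAM J. Matrix Anal. Appl.*, 39:961-982, 2018.

[12] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[13] J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.

[14] F. Tröltzsch and S. Volkwein. POD a-posteriori error estimates for linear-quadratic optimal control problems. *Comput. Optim. Appl.*, 44:83-115, 2009.

[15] M.J. Zahr and C. Farhat. Progressive construction of a parametric reduced-order model for PDE-constrained optimization. arXiv:1407.7618, 2014.
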